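# The knockoff filter for FDR control with groups chosen by the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group knockoff filter needs a partition of the features fixed in advance, and a knockoff matrix with matching block structure. We show that both requirements can be removed. From knockoffs with no block structure, a random-cluster step produces groups whose null signs are exactly independent fair coins. The same statistics can therefore both choose and test the groups, with finite-sample false discovery rate (FDR) control, unknown noise level and no data splitting. The guarantee extends to multitask regression with unknown noise covariance, and to arbitrary responses under a Gaussian design. For designs comparable to an autoregressive chain, we determine the smallest group size at which the FDR and the fraction of missed signals can both be held below $\varepsilon$. It is of order $\delta\log(1/\varepsilon)$, where $\delta$ is the correlation length divided by the squared signal strength, and our method attains it. Every procedure based on a prespecified partition or hierarchy needs groups of order at least $\delta/\varepsilon$.

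## 1 Introduction

When the features in a regression are strongly correlated, the data may show that some member of a set affects the response without revealing which one. The knockoff filter [2] then loses power. Dai and Barber [7] addressed this by constructing knockoffs, and counting discoveries, at the level of groups. Their groups must be fixed before the response is seen. Yet a good group is a small one that surrounds a signal, and we do not know beforehand where the signals are. If correlation decays gradually, as it does along a chromosome, any fixed partition into small groups separates some nearly identical features, and a signal near such a boundary cannot be assigned reliably to either side.

In this work we let the response choose the groups. Our method, the *cluster knockoff filter*, drops the block-diagonal condition of [7] and recovers the sign symmetry of knockoffs by grouping the features at random. We prove finite-sample FDR control for every full-rank design, with $n\ge4p$ observations if the noise level is unknown and $n\ge p$ if it is known. Under a sign condition on the knockoffs, no grouping rule with the same symmetry is finer, in a sense made precise below. For chain-like designs, the method attains the minimax group size up to a constant. Its dependence on the error level is exponentially better than that of any method that selects from a prespecified hierarchy of groups, whether or not it uses knockoffs.

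## 2 Background

We first fix the error criterion and review the methods on which we build.

### 2.1 The group false discovery rate

Let $y=X\beta+z$, where $X\in\mathbb R^{n\times p}$ is fixed, $\Sigma=X^\top X$ is invertible, and $z\sim\mathcal N(0,\sigma^2I_n)$. A set $G$ of features is *null* if $\beta_G=0$. For a procedure that reports a collection $\mathcal R$ of disjoint sets,
$$
\mathrm{FDR}_{\rm group}=\mathbb E\left[\frac{\#\{G\in\mathcal R:\beta_G=0\}}{|\mathcal R|\vee1}\right].
$$
The modified rate $\mathrm{mFDR}_{\rm group}$ has denominator $|\mathcal R|+q^{-1}$, where $q$ is the target level. These are the criteria of [7], except that the sets themselves may now be random.

### 2.2 The knockoff and group knockoff filters

If $n\ge2p$ and $0\prec S\preceq2\Sigma$, there is a matrix $\widetilde X$ with
$$
\widetilde X^\top\widetilde X=\Sigma,\qquad \widetilde X^\top X=\Sigma-S. \tag{1}
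$$
One takes $\widetilde X=X(I-\Sigma^{-1}S)+\widetilde U(2S-S\Sigma^{-1}S)^{1/2}$, where $\widetilde U$ has $p$ orthonormal columns orthogonal to $X$. In [2] the matrix $S$ is diagonal. In [7] it is block-diagonal, with one block per group.

Given a statistic $W_G$ for each group, the knockoff+ filter reports $\{G:W_G\ge\hat t\}$, where $\hat t$ is the smallest nonzero $t\in\{|W_G|\}$ such that
$$
\frac{1+\#\{G:W_G\le-t\}}{\#\{G:W_G\ge t\}\vee1}\le q. \tag{2}
$$
It reports nothing if there is no such $t$. The knockoff filter omits the 1 in the numerator. We use the following result of Barber and Candès ([2] for fair signs, [3] for the general case).

**Fact 1.** *Suppose the groups, the magnitudes $|W_G|$ and the non-null signs are fixed, and the signs of the nonzero null statistics are independent, each positive with probability at most $1/2$. Then knockoff+ has $\mathrm{FDR}_{\rm group}\le q$. If these probabilities equal $1/2$, the knockoff filter has $\mathrm{mFDR}_{\rm group}\le q$.*

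### 2.3 Choosing the groups

Sesia et al. [18] run group knockoffs on several fixed partitions and control the FDR separately for each. Gablenz and Sabatti [12] select across fixed partitions using e-values, dividing a budget among the partitions. Hierarchical testing [15] also starts from groups that do not depend on $y$. Bayesian methods [20, 22] do build groups from the response, but their guarantees rely on the prior. One can also spend part of the information in $y$ on designing the analysis [3, 13], as Freestone et al. [11] do to choose a diagonal $S$. Outside the knockoff framework, false discovery control has been studied for clusters of a random field [16] and for change-point intervals [8, 23].

### 2.4 Random clusters

An Ising model can be decomposed into random clusters whose signs are conditionally independent. This idea is due to Fortuin and Kasteleyn [10], Swendsen and Wang [21], and Edwards and Sokal [9]. Lupu [14] developed a version for Gaussian free fields, and Creutz [6] used energy variables on the edges to form clusters without specifying the temperature. We borrow these devices. Our observation is that, for knockoffs, the external field vanishes exactly at the null features, and the regression residuals supply the energy variables.

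## 3 The knockoff filter for response-chosen groups

The method has two steps: we construct the knockoffs and the groups, and then filter the groups.

### 3.1 Cluster knockoff construction

Take **any** $S$ with $0\prec S\preceq2\Sigma$, and $\widetilde X$ as in (1). For example, $S=\Sigma$ gives knockoffs orthogonal to all the features, however correlated those are. Put
$$
Z=X^\top y,\qquad \widetilde Z=\widetilde X^\top y,\qquad A=Z+\widetilde Z,\qquad D=Z-\widetilde Z .
$$
By (1), $A$ and $D$ are independent and $D\sim\mathcal N(S\beta,2\sigma^2S)$.

Let $Q=S^{-1}$, and let $\mathcal E$ be the set of edges $e=\{j,l\}$ with $j\ne l$ and $Q_{jl}\neq0$. Assign a plane in $\mathbb R^n$ to each edge, with the planes orthogonal to each other and to $[X\ \widetilde X]$. Let $V_e$ be the squared norm of the projection of $y$ on the plane of $e$. These variables are i.i.d. exponential with mean $2\sigma^2$, independent of $(A,D)$. We
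$$
\text{cut the edge } e=\{j,l\}\quad\text{if}\quad V_e\ \ge\ M_e:=-2Q_{jl}D_jD_l. \tag{3}
$$
The groups are the connected components of the graph of uncut edges. We call this partition $\mathcal G$. The rule does not involve $\sigma$.

Even for dense $Q$, we need only $p-1$ planes. Visit the edges in a fixed order, skipping those whose endpoints are already connected, and maintain one running exponential variable $V$. If $V\ge M_e$, cut $e$ and subtract $M_e\vee0$ from $V$. Otherwise keep $e$ and start a fresh variable. By lack of memory, $(A,D,\mathcal G)$ has the same law as before, and at most $p-1$ variables are used. Hence $n\ge4p$ suffices. If $\sigma$ is known, we can append zero rows to $X$ and simulate their responses, so $n\ge p$ suffices.

### 3.2 Filter step

We compute a statistic for each $G\in\mathcal G$ and apply (2). One choice is
$$
W_G=\max_{j\in G}|Z_j|-\max_{j\in G}|\widetilde Z_j|.
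$$
Another is $W_G=\hat b_G^\top D_G$, where $\hat b$ is any estimate of $\beta$ computed from the *masked data*
$$
\mathcal M=\big(A,\ \mathcal G,\ (\{D_G,-D_G\})_{G\in\mathcal G}\big).
$$

A *thresholded* version is available when the off-diagonal entries of $Q$ are nonpositive. This is a condition on our choice of $S$, and places no restriction on the design. Fix $u\in\mathbb R^p$ with $Qu\ge0$ entrywise, and use $D-u$ in place of $D$ in (3) and in $\mathcal M$. An uncut edge has $M_e>0$, so $D-u$ has constant sign on each group. Call the group *high* or *low* accordingly. Choose weights $\omega_G\ge0$ from the masked data, and set $W_G=\omega_G$ for high groups and $W_G=-\omega_G$ for low groups.

### 3.3 Theoretical results

We ask the statistics for the antisymmetry property of [7], with the partition as an additional input.

**Definition 1.** A statistic $W=f(Z,\widetilde Z,\mathcal G)$ is *group-antisymmetric* if, for every partition $\mathcal G$ and every $G\in\mathcal G$, exchanging $Z_G$ with $\widetilde Z_G$ negates $W_G$ and leaves the other entries unchanged.

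**Theorem 1.** *For every $S$ with $0\prec S\preceq2\Sigma$, every group-antisymmetric statistic, and all $\beta$ and $\sigma$, the cluster knockoff filter has $\mathrm{mFDR}_{\rm group}\le q$, and cluster knockoff+ has $\mathrm{FDR}_{\rm group}\le q$. Thresholded cluster knockoff+ has $\mathrm{FDR}_{\rm group}\le q$ even if every group without a positive coefficient is counted as null.*

The proof rests on the exact conditional law of the signs. Write $D_G=\xi_Gd_G$, where $\xi_G\in\{\pm1\}$ and the first entry of $d_G$ is positive.

**Lemma 1.** *Given $\mathcal M$, the signs $(\xi_G)_{G\in\mathcal G}$ are independent, and*
$$
\frac{\mathbb P(\xi_G=+1\mid\mathcal M)}{\mathbb P(\xi_G=-1\mid\mathcal M)}=\exp\big(\beta_G^\top d_G/\sigma^2\big).
$$

*Proof.* The claim concerns only the law of $(A,D,\mathcal G)$, so we may use one variable $V_e$ per edge. Let $T_e=V_e-M_e/2$. The map $(D,V)\mapsto(D,T)$ has unit Jacobian, and $D^\top QD=\sum_jQ_{jj}D_j^2-\sum_eM_e$. Given $A$, the density of $(D,T)$ is therefore proportional to
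$$
\exp\Big(\frac{\beta^\top D}{2\sigma^2}-\sum_j\frac{Q_{jj}D_j^2}{4\sigma^2}-\sum_e\frac{T_e}{2\sigma^2}\Big)\prod_e\mathbf 1\{T_e\ge-M_e/2\}. \tag{4}
$$
On its support, $e$ is cut if and only if $T_e\ge|M_e|/2$. Thus $\mathcal G$ is a function of $T$ and the vector $|D|$ of absolute values.

Condition on $(A,|D|,T)$, so that only the signs of $D$ are random. For a cut edge, the indicator in (4) equals one whatever the signs are. For an uncut edge it equals one exactly when $M_e>0$, which fixes the product of the signs at the endpoints. Each group is connected and admits at least one sign pattern, so it admits exactly two, giving $D_G=\pm d_G$. There are no constraints between groups.

The conditional probability of $(\xi_G)$ is thus proportional to $\prod_G\exp(\xi_G\beta_G^\top d_G/2\sigma^2)$. This expression depends only on $\mathcal M$, which is a function of $(A,|D|,T)$. $\square$

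*Proof of Theorem 1.* Exchanging $Z_G$ with $\widetilde Z_G$ fixes $A$ and negates $D_G$. So $W_G$ is $\xi_G$ times a function of $\mathcal M$. By Lemma 1, Fact 1 applies conditionally on $\mathcal M$ and the non-null signs.

For the thresholded version, $D-u\sim\mathcal N(S(\beta-Qu),2\sigma^2S)$, so Lemma 1 holds with $\beta-Qu$ in place of $\beta$. If $\beta_G\le0$, it gives
$$
\frac{\mathbb P(G\text{ high}\mid\mathcal M)}{\mathbb P(G\text{ low}\mid\mathcal M)}=\exp\big((\beta-Qu)_G^\top|D_G-u_G|/\sigma^2\big)\le1, \tag{5}
$$
and Fact 1 applies again. $\square$

If $S$ is block-diagonal, $\mathcal G$ refines the blocks. We may merge groups by any rule based on $\mathcal M$, since Lemma 1 survives conditioning on the relative signs of merged groups. Merging back to the blocks recovers the filter of [7].

Could another rule give finer groups? Call a partition computed from $y$ and independent randomness *fair* if it satisfies the conclusion of Lemma 1 at $\beta=0$. Write $j\sim l$ if $j$ and $l$ share a group.

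**Theorem 2.** *Suppose the off-diagonal entries of $Q$ are nonpositive. Simultaneously for every pair $j,l$ and every $\beta$ with at most one nonzero entry, rule (3) minimizes $\mathbb P_\beta(j\sim l)$ among fair partitions. At $\beta=0$ the minimum is $\frac2\pi\arcsin\big(S_{jl}/\sqrt{S_{jj}S_{ll}}\big)$.*

The arcsine value is Lupu's connection formula [14].

*Proof.* Let $\beta$ be supported on $\{i\}$. Its likelihood ratio against zero is $c\exp(\beta_i(A_i+D_i)/2\sigma^2)$ for a constant $c$. Put
$$
L=c\exp(\beta_iA_i/2\sigma^2)\cosh(\beta_iD_i/2\sigma^2).
$$
For any fair partition, averaging over the signs $\xi_G$ gives both equalities in
$$
\mathbb P_\beta(j\sim l)=\mathbb E_0[L\mathbf 1_{j\sim l}]\ \ge\ \mathbb E_0[L\operatorname{sign}(D_jD_l)\mathbf 1_{j\sim l}]=\mathbb E_0[L\operatorname{sign}(D_jD_l)].
$$
The right side does not depend on the partition. Rule (3) attains it, because $D$ has constant sign on each of its groups. At $\beta=0$ we have $L=1$, and the right side is the sign correlation of a bivariate normal. $\square$

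## 4 Cluster knockoffs for multitask and nonlinear regression

Now let $Y=XB+E\in\mathbb R^{n\times r}$, where the rows of $E$ are i.i.d. $\mathcal N(0,\Gamma)$ and $\Gamma\succ0$ is unknown. A group is null if its rows of $B$ vanish. Define $Z,\widetilde Z,A,D\in\mathbb R^{p\times r}$ as before, and write $D_j,B_j\in\mathbb R^r$ for the rows of $D$ and $B$.

The interaction between two features now involves $D_j^\top\Gamma^{-1}D_l$, whose sign we do not even know. A matrix form of (3) avoids the difficulty. Assume $n\ge2p+(r+1)|\mathcal E|$. Assign each edge a subspace of dimension $r+1$, orthogonal to the others and to $[X\ \widetilde X]$, with projection matrix $P_e$. Cut $e=\{j,l\}$ if
$$
V_e:=Y^\top P_eY\ \succeq\ M_e:=-Q_{jl}(D_jD_l^\top+D_lD_j^\top).
$$

**Theorem 3.** *With these groups and any group-antisymmetric statistic, the knockoff filter has $\mathrm{mFDR}_{\rm group}\le q$ and knockoff+ has $\mathrm{FDR}_{\rm group}\le q$, for all $B$ and $\Gamma$.*

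*Proof.* The $V_e$ are independent Wishart matrices, independent of $(A,D)$. With $r+1$ degrees of freedom the determinant factor in the Wishart density disappears, leaving a multiple of $\exp(-\frac12\operatorname{tr}\Gamma^{-1}V_e)\mathbf 1\{V_e\succeq0\}$. Setting $T_e=V_e-M_e/2$, the density of $(D,T)$ given $A$ is proportional to
$$
\exp\Big(\tfrac12\sum_jB_j^\top\Gamma^{-1}D_j-\tfrac14\sum_jQ_{jj}D_j^\top\Gamma^{-1}D_j-\tfrac12\sum_e\operatorname{tr}\Gamma^{-1}T_e\Big)\prod_e\mathbf 1\{T_e\succeq-M_e/2\}.
$$
Condition on $A$, $T$ and the pairs $\{D_j,-D_j\}$. An edge is cut exactly when both inequalities $T_e\succeq\pm M_e/2$ hold, so the partition is determined. On an uncut edge exactly one of them holds, which fixes the relative sign of its two rows.

Each group therefore has two admissible orientations, with no constraints between groups. Only the first sum in the exponent depends on these orientations, and null groups do not enter it. Their orientations are independent and fair, and Fact 1 applies. $\square$

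The argument also covers nonlinear responses and $p>n$, in the model-X setting of [4]. Suppose the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ now denotes a known covariance. Let $Y$ be any response that is independent of $X_{H^c}$ given $X_H$, and call a group null if it misses $H$. Choose a unit vector $v=v(Y)\in\mathbb R^n$ and $0\prec S\prec2\Sigma$. As for summary-statistic knockoffs [5], set
$$
Z=X^\top v,\qquad\widetilde Z=(I-S\Sigma^{-1})Z+\zeta,\qquad\zeta\sim\mathcal N(0,2S-S\Sigma^{-1}S).
$$
Apply (3) with $V_e\sim\chi_2^2$, simulating $\zeta$ and the $V_e$ independently.

**Theorem 4.** *The two bounds of Theorem 3 hold in this setting, for all $n$ and $p$ and every law of $Y$ given $X_H$.*

*Proof.* Write $X_{H^c}=X_H\gamma+\Xi$, where $\Xi$ has i.i.d. Gaussian rows and is independent of $(X_H,Y)$. Then $Z_{H^c}=\gamma^\top Z_H+\Xi^\top v$, and $\Xi^\top v$ is independent of $Z_H$ and distributed as one row of $\Xi$.

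Given $Z_H$, the vector $(Z,\widetilde Z,V)$ thus has the same conditional law as in Section 3 with $\beta=0$ and $\sigma=1$. Since $(A,D_H)$ determines $Z_H$, the density of $(D_{H^c},T)$ given $(A,D_H)$ is proportional to (4) with these parameter values. Repeat the proof of Lemma 1 with the signs in $H$ held fixed. Groups meeting $H$ have one admissible orientation, and the others independently have two equally likely ones. Fact 1 completes the proof. $\square$

## 5 Resolution of the selected groups

We now ask how small the reported groups can be, and compare our method with all other procedures.

### 5.1 Setting

Let $\Sigma^0_{ij}=e^{-|i-j|/\ell}$ be the autoregressive correlation matrix with correlation length $\ell$. We take $\sigma=1$ and $n\ge5p$, and allow any design with
$$
\Sigma^0\preceq X^\top X\preceq\Lambda\Sigma^0 .
$$
For a signal strength $a\ge2$ and an error level $\varepsilon$, put
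$$
\delta=\ell/a^2,\qquad\lambda=\log(1/\varepsilon),\qquad h=6\ell\log a .
$$
The scale $\delta$ is familiar from confidence sets for a single change point [19]. Let $\mathcal B$ consist of the vectors with exactly $k$ nonzero entries (*signals*), with magnitudes in $[a,2a]$ and positions at least $4h$ apart.

A procedure *has resolution $g$* if it reports disjoint groups of at most $g$ features each and, for every $\beta\in\mathcal B$, both its group FDR and the expected fraction of signals lying in no reported group are at most $\varepsilon$.

A procedure is *hierarchical* if it selects from a family of sets, chosen independently of $y$, in which any two sets are nested or disjoint. This includes the filter of [7] with any partition, knockoff matrix and statistic. It also includes methods that choose among nested partitions after seeing $y$, such as [12] applied to a hierarchy.

### 5.2 Results

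**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold whenever $\varepsilon\le c$, $\delta\ge\Lambda$, $k\ge32/\varepsilon^2$ and $p/k\ge10h+20\delta/\varepsilon$.*

*(a) If*
$$
a\ge\sqrt{2\log\big(p/(k\ell)\big)}+C\sqrt{\log(1/\varepsilon)}, \tag{6}
$$
*then thresholded cluster knockoff+, run once for each sign, has resolution $g\le C\delta\log(1/\varepsilon)$. Its group FDR is at most $\varepsilon$ for every $\beta\in\mathbb R^p$.*

*(b) Every procedure with resolution $g$ satisfies*
$$
g\ge\frac{c}{\Lambda}\,\delta\log(1/\varepsilon)\qquad\text{and}\qquad g\ge\frac p{32k}\,\Phi(-a\sqrt\Lambda).
$$

*(c) Every hierarchical procedure with resolution $g$ satisfies $g\ge c\,\delta/(\Lambda\varepsilon)$.*

For bounded $\Lambda$, parts (a) and (b) determine the minimax resolution up to a constant. The second inequality in (b) shows that the leading term of (6) is sharp when $\Lambda=1$: if $a$ is a fixed fraction less than one of that term and $p/(k\ell)\to\infty$, then $g/\ell\to\infty$. Part (c) shows that fixing the groups in advance replaces $\log(1/\varepsilon)$ by at least $1/\varepsilon$.

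### 5.3 Proof of the upper bound

**Reduction to $\Sigma=\Sigma^0$.** The matrix
$$
X'=X\Sigma^{-1}\Sigma^0+\widetilde U(\Sigma^0-\Sigma^0\Sigma^{-1}\Sigma^0)^{1/2}
$$
satisfies $X'^\top X'=X'^\top X=\Sigma^0$. Project the data onto $\operatorname{span}(X')\oplus\operatorname{span}(X,X')^\perp$. This space has dimension at least $4p$, and $X$ projects to $X'$. We may therefore assume $\Sigma=\Sigma^0$ and $n\ge4p$.

**The procedure.** Choose a large absolute constant $\kappa$, and then $C$ large in terms of $\kappa$. Set
$$
w=\kappa\delta\lambda,\qquad s=\frac w\ell=\frac{\kappa\lambda}{a^2}\le1,\qquad S_{ij}=s\,e^{-|i-j|/w},\qquad u=\frac{as}{24},
$$
$$
g=2\lceil6w\rceil,\qquad t_0=\sqrt{2\log(p/(k\ell))+8\lambda}+2+2u .
$$
Then $g\le14w\le h$ and $u\le\sqrt{\kappa\lambda}/24$.

The Fourier transforms of the kernels defining $S$ and $\Sigma$ satisfy $2sw/(1+w^2\theta^2)\le2\ell/(1+\ell^2\theta^2)$, so $S\preceq\Sigma$. Also $0\le S_{ij}\le\Sigma_{ij}$. The inverse of a positively correlated AR(1) matrix is tridiagonal, with negative entries next to the diagonal and positive row sums. So the constant threshold $u$ is allowed, and all groups are intervals.

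Define
$$
U_i=\max(Z_i,\widetilde Z_i+u)=\tfrac12\big(A_i+u+|D_i-u|\big).
$$
These are functions of the masked data and almost surely have no ties. Call $i$ a *peak* if $U_i\ge t_0$ and $i$ maximizes $U$ within distance $h$ of itself. Let $\omega_G=1$ if $G$ contains a peak and $|G|\le g$, and $\omega_G=0$ otherwise.

Run thresholded knockoff+ at level $\varepsilon/2$ on $y$ and on $-y$, and report both outputs. They are disjoint, since they lie in $\{D>u\}$ and $\{D<-u\}$ respectively. The false discovery proportion of the union is at most the sum of the two proportions, so Theorem 1 gives $\mathrm{FDR}_{\rm group}\le\varepsilon$ for all $\beta$. By symmetry, it remains to bound the number of positive signals missed by the first run when $\beta\in\mathcal B$.

**Two estimates.** At any index $i$, the signals at distance at least $h/2$ contribute at most
$$
\frac{4a\,e^{-h/2\ell}}{1-e^{-4h/\ell}}\le\frac8{a^2}\le\frac u4 \tag{7}
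$$
in absolute value to the mean of each of $Z_i$, $\widetilde Z_i$ and $D_i$.

The centered processes $Z$ and $\widetilde Z$ have increment variances at most $2|i-i'|/\ell$. By Sudakov–Fernique comparison with Brownian motion [1], the expected maximum of either over a set of diameter $L$ is at most $2\sqrt{L/\ell}$. We combine this with the Borell–TIS inequality [1]: the maximum of centered Gaussians with variances at most $\varsigma^2$ exceeds its mean by $x\ge0$ with probability at most $e^{-x^2/2\varsigma^2}$.

**One signal.** Fix $j$ with $\beta_j>0$. Let $N=\{i:|i-j|\le2h\}$, and let $i^*$ maximize $U$ on $N$. Call $j$ *good* if the following four events occur:

- $E_1$: $Z_j\ge t_0$.
- $E_2$: $Z_j>\widetilde Z_i+u$ for all $i\in N$.
- $E_3$: $D_i<u$ at those of the indices $j\pm\lceil6w\rceil$ and $j\pm(\lfloor2h\rfloor+1)$ that lie in $\{1,\dots,p\}$.
- $E_4$: $i^*$ and $j$ share a group.

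By (6) and (7), $\mathbb EZ_j-t_0\ge\sqrt{8\lambda}$, so $\mathbb P(E_1^c)\le\varepsilon^4$. At each index in $E_3$, the variable $D_i$ has variance $2s$ and mean at most $2ase^{-6}+u/4\le u/2$. Hence
$$
\mathbb P(E_3^c)\le4e^{-u^2/16s}=4e^{-\kappa\lambda/9216}\le\varepsilon^4 .
$$

For $E_2$, put $x=|i-j|$ and
$$
\psi(x)=1-X_j^\top\widetilde X_i=1-e^{-x/\ell}+se^{-x/w}.
$$
The variable $Z_j-\widetilde Z_i-u$ has variance $2\psi(x)$ and, by (7), mean at least $a\psi(x)-2u$. For $x\le\ell$, treating $x\le w$ and $x>w$ separately gives
$$
\frac{x+w}{6\ell}\le\psi(x)\le\frac{x+w}\ell .
$$
For an integer $\nu\ge1$, consider the indices with $x\le\ell$ and $(\nu-1)w\le x<\nu w$. There the mean is at least $a\nu s/12$, the variance is at most $4\nu s$, and the centered process $\widetilde Z_i-Z_j$ has expected maximum at most $3\sqrt{\nu s}$. For $\ell<x\le2h$ we have $1/2\le\psi(x)\le1$, and the corresponding bounds are $a/3$, $2$ and $10\sqrt{\log a}$. Therefore, for $\kappa$ and $C$ large,
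$$
\mathbb P(E_2^c)\le\sum_{\nu\ge1}e^{-(\sqrt{\nu\kappa\lambda}/12-3)^2/8}+e^{-(a/3-10\sqrt{\log a})^2/4}\le\varepsilon^4 .
$$

For $E_4$ we use the sign symmetry itself. On $E_2$ we have $U_{i^*}\ge Z_j>\widetilde Z_{i^*}+u$, so the group $G^*$ containing $i^*$ is high. If $E_3$ also holds, then $G^*\subseteq N$, so $G^*$ is null unless it contains $j$. Since $G^*$ is determined by the masked data, (5) gives
$$
\mathbb P(E_2\cap E_3\cap E_4^c)\le\mathbb P(G^*\text{ null and high})\le\mathbb P(G^*\text{ null and low})\le\mathbb P(E_2^c)\le\varepsilon^4 .
$$

Thus $j$ is good with probability at least $1-4\varepsilon^4$. In that case its group is high and lies strictly between $j\pm\lceil6w\rceil$. It follows that $|i^*-j|\le h/2$, that $i^*$ is a peak, and that the group of $j$ has $W_G=1$. Distinct good signals have distinct groups.

**The filter.** Call a peak *stray* if it is farther than $h/2$ from every positive signal. At such positions, $Z_i$ and $\widetilde Z_i+u$ have means at most $2u$, by (7) and because negative signals only lower them. Cover $\{1,\dots,p\}$ by at most $2p/\ell$ intervals of diameter at most $\ell$. Each contains at most one peak, and it contains a stray peak with probability at most
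$$
2e^{-(t_0-2u-2)^2/2}=2\varepsilon^4k\ell/p .
$$
Let $F$ count the stray peaks and the positive signals that are not good. Then $\mathbb EF\le8\varepsilon^4k$.

There is at most one peak within $h/2$ of any signal, and for a good signal that peak lies in a group with $W_G=1$. So at most $F$ groups have $W_G=-1$.

Suppose there are at least $\varepsilon k/4$ positive signals. By Markov's inequality, $F\le\varepsilon^2k/32$ except with probability $256\varepsilon^2$. On that event, the ratio in (2) at $t=1$ is at most $(\varepsilon^2k/16)/(\varepsilon k/8)=\varepsilon/2$, so every good signal is reported. The expected number of missed positive signals is then at most $(256\varepsilon^2+8\varepsilon^4)k\le\varepsilon k/4$. If there are fewer than $\varepsilon k/4$ positive signals, this bound is immediate. Adding the two signs proves (a). $\square$

### 5.4 Proof of the lower bounds

Let $\delta'=\delta/\Lambda$ and $m=\lfloor p/2k\rfloor$. Then
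$$
m\ge\max\Big(\frac{8\delta}{\varepsilon},\frac p{4k}\Big),\qquad a^2\|X_j-X_l\|^2\le\frac{2|j-l|}{\delta'}. \tag{8}
$$
Take $k$ consecutive blocks of $\lfloor p/k\rfloor$ features, and let $I_i$ be the first $m$ positions of block $i$. We place one signal of size $a$ at a random position $\tau_i$ in each block, independently across blocks. The position will lie in $I_i$ or at most $\delta'$ beyond it, so $\beta\in\mathcal B$.

At most $k$ disjoint groups are non-null. If $F_0$ null groups are reported, the false discovery proportion is thus at least $F_0/(F_0+k)$. Consequently
$$
\mathbb E\min(F_0,k)\le2\varepsilon k. \tag{9}
$$

*Proof of (b).* We adapt Pratt's argument for the length of confidence sets [17]. Take $\tau_i$ uniform on $I_i$. Let $\mathcal U$ be the union of the reported groups if there are at most $2k$ of them, and the empty set otherwise. Then $|\mathcal U|\le2kg$. By (9), the expected fraction of signals outside $\mathcal U$ is at most $3\varepsilon$. So at least $km/2$ pairs $(i,l)$ with $l\in I_i$ satisfy
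$$
\mathbb P(l\in\mathcal U\mid\tau_i=l)\ge1-6\varepsilon=:\Phi(z_0).
$$
For small $\varepsilon$ we have $\lambda\le z_0^2\le2\lambda$.

By the Neyman–Pearson lemma, shifting the mean of $y$ by a vector of length $\Delta$ changes $\Phi^{-1}$ of the probability of any event by at most $\Delta$. This also holds for randomized events, and the other signals act as independent randomization. For each pair above, (8) therefore gives $\mathbb P(l\in\mathcal U\mid\tau_i=j)\ge1/2$ whenever $|j-l|\le\delta'z_0^2/2$. At least $\delta'z_0^2/2$ positions $j\in I_i$ qualify. Hence
$$
2kg\ge\mathbb E|\mathcal U|\ge\frac{km}2\cdot\frac{\delta'z_0^2}{2m}\cdot\frac12,
$$
which is the first inequality.

For the second, let $K_i$ be the event $|\mathcal U\cap I_i|\le8g$. At most $k/4$ of these events can fail at once, so some $i$ has $\mathbb P(\tau_i\in\mathcal U,K_i)\ge3/4-3\varepsilon\ge1/2$. With signal $i$ deleted, the average of $\mathbb P(l\in\mathcal U,K_i)$ over $l\in I_i$ is some $\bar\pi\le8g/m$. Restoring the signal at $l$ shifts the mean by at most $a\sqrt\Lambda$. The function $\pi\mapsto\Phi(\Phi^{-1}(\pi)+a\sqrt\Lambda)$ is concave, so
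$$
\tfrac12\le\Phi\big(\Phi^{-1}(\bar\pi)+a\sqrt\Lambda\big).
$$
Thus $8g/m\ge\Phi(-a\sqrt\Lambda)$, and (8) finishes the proof. $\square$

*Proof of (c).* We may assume $g\le\delta/\varepsilon$, so that $m\ge8g$. Call the maximal members of the family with size at most $g$ *cells*, and make each uncovered feature its own cell. The cells form a partition, and each reported group lies within one cell. If the family is random, we condition on it and average at the end.

Let $d=\lfloor\delta'\rfloor\ge1$. Draw $J_i$ uniformly from $I_i$, and obtain $J_i'$ by adding an independent uniform element of $\{1,\dots,d\}$. A fair coin selects $\tau_i\in\{J_i,J_i'\}$.

Suppose a cell meets $I_i$ in $b\le g$ points. For the point with $\nu$ of these above it, at least $d-\nu$ of the shifts leave the intersection. The total number of such shifts is at least
$$
\tfrac12d\min(b,d)\ \ge\ \tfrac12db\min(1,d/g).
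$$
Sum over the cells and use $\mathbb P(J_i'\notin I_i)\le d/m\le\varepsilon$. We find that $J_i$ and $J_i'$ lie in different cells with probability at least $\frac12\min(1,d/g)-\varepsilon$.

Given $(J_i,J_i')$, their two cells contain a point of another pair with probability at most $2g\cdot2/m\le1/2$. Call $i$ *split* if the two cells differ and contain no such point.

Condition on all the pairs. For a split $i$, say the procedure *succeeds* if it reports a group in the cell of $\tau_i$ and none in the other cell. Success identifies the coin. By (8), the two possible means are at distance at most $\sqrt2$, so failure has probability at least $\Phi(-1/\sqrt2)>1/5$.

Each failure produces a missed signal or a null reported group, and different split indices produce different ones. By (9), the expected number of failures is at most $3\varepsilon k$. Therefore
$$
3\varepsilon\ge\tfrac1{10}\big(\tfrac12\min(1,d/g)-\varepsilon\big).
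$$
For $\varepsilon<1/62$, this gives $g\ge d/(62\varepsilon)\ge\delta/(124\Lambda\varepsilon)$. $\square$

## 6 Discussion

We have shown that the groups in a knockoff analysis can be formed from the statistics used to test them, and that doing so attains a resolution that no prespecified hierarchy can reach. The FDR guarantee holds for every admissible $S$, but small groups require a suitable choice: if $S^{-1}$ is dense with large entries, the partition may contain one very large group. Our resolution result concerns separated signals in chain-like designs and a procedure tuned to the signal strength. Its constants are not optimized, and we have not studied the method numerically. Methods based on data splitting or overlapping candidate groups fall under Theorem 5(b) but not 5(c), and they may reach the same rate. Natural next steps are to adapt the resolution to the strength of each signal, and to find the minimax resolution for other correlation structures and for multiple responses.
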